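# Incremental scenario optimization that keeps only the support constraints

Claude

*Autonomous unpublished manuscript*

**Abstract— The incremental scenario scheme of Garatti and Campi carries every scenario from one iteration to the next, although a few of them suffice to reconstruct the current solution. We ask how much is lost if only those few are kept. We consider convex problems with unique solutions, independent and identically distributed scenarios processed one at a time, and complexity at most $k$. For fixed $k$, a solution with risk at most $\epsilon$ is still certified with confidence $1-\beta$ after $O(\epsilon^{-1}\ln(2/\beta))$ scenarios on average. After $N$ scenarios, the worst-case mean risk has exact order $(\ln N)^{k-1}/N$, against $1/N$ when everything is kept. The constants in the upper bounds depend on $k$ and are very large, and we show that the one in the sample size must be at least exponential in $k$. As a by-product, for every fixed $k$ the Random-Edge simplex rule takes $O((\ln n)^k)$ expected steps on simple polytopes with $n$ facets and dimension $n-k$. This matches a known lower bound.**

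## I. Introduction

In scenario optimization, a decision is required to satisfy the constraints generated by a sample of observations:

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to: } x\in\mathcal X_{\delta_i},\quad i=1,\dots,N. \tag{1}$$

The function $c$ and the sets $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ are convex. The scenarios $\delta_1,\delta_2,\dots$ are drawn independently from an unknown probability $\mathbb P$ on a space $\Delta$. The solution of (1) is denoted by $x_N^*$.

*Definition 1 (risk):* The risk of $x\in\mathcal X$ is $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$. □

The risk is governed by the complexity $s_N^*$, which counts the support constraints of (1) and never exceeds $d$. In particular, see [2],

$$\mathbb E\,V(x_N^*)=\frac{\mathbb E\,s^*_{N+1}}{N+1}\le\frac{d}{N+1}, \tag{2}$$

and $O((d+\ln(1/\beta))/\epsilon)$ scenarios ensure $V(x_N^*)\le\epsilon$ with confidence $1-\beta$ [3].

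When scenarios are costly, one wants to collect few of them. Garatti and Campi [7] enlarge the sample in stages and stop once the observed complexity is small enough; the scheme is developed further in [8]. All scenarios are reused at every later stage. This sets the scheme apart from [1], [4], where many scenarios serve only for validation, a use that [7] regards as wasteful.

Yet a scenario that does not support the current solution has no visible effect on it. This suggests a question: *what is such a scenario worth later on?* To measure it, we discard every scenario as soon as it is no longer needed to reconstruct the solution. A discarded constraint may then be violated again, and the solution depends on the order of the data. The symmetry behind (2) is lost, and it is not clear that anything like the rate $1/\epsilon$ survives.

### A. Paper contribution

For problems of complexity at most $k$, with $k$ fixed, we prove the following.

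i. The order $1/\epsilon$ of the sample size survives, with at most $k$ scenarios stored between iterations.

ii. The worst-case mean risk after $N$ scenarios is $\Theta((\ln N)^{k-1}/N)$. The worst-case mean number of changes of the solution is $\Theta((\ln N)^k)$.

iii. The price lies in the dependence on $k$. For $k\ge6$ and small $\epsilon$, reaching risk $\epsilon$ can take $2^{k/2-2}/\epsilon$ scenarios, where (1) needs $O(k/\epsilon)$.

The update itself is not new. Keeping a basis and adding a violated sampled constraint is used, for example, in [5]. For finite linear programs it is the dual form of the Random-Edge simplex rule, and the closest earlier results concern that rule.

On polytopes with $n$ facets and dimension $n-k$, Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl [9] proved the tight bound $\Theta((\ln n)^2)$ for $k=2$. Milatz [11] proved the lower bound $\Omega((\ln n)^k)$ for every fixed $k$. The exact order for $k\ge3$ is stated as an open problem in [10], and we know of no earlier polylogarithmic upper bound. Our analysis gives the matching upper bound. When $k$ is not fixed, the rule can take superpolynomially many steps [6].

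We borrow three ideas: the "milestones" used for $k=2$ (see [10], which follows Tschirschnitz), backwards analysis [13], and a termination test with summable error probabilities (see [12]). The new ingredient is the multi-scale argument in Proposition 1.

### B. Structure of the paper

Section II describes the algorithm and Section III states the results. The upper bounds are proved in Section IV. Section V gives the example that proves the lower bounds.

## II. Incremental optimization with support constraints only

*Assumption 1 (existence and uniqueness):* For every finite set $S$ of scenarios, including the empty one, program (1) with the constraints in $S$ has a solution. Ties are broken by minimizing fixed convex functions $t_1,t_2,\dots$ in succession, and this leaves a unique point $x(S)$. □

Measurability is taken for granted, as is customary. Non-degeneracy is not assumed.

*Definition 2 (support constraint and complexity):* A scenario of a sample is a support constraint if deleting it alters the solution. The complexity $s_N^*$ is the number of support constraints among $\delta_1,\dots,\delta_N$. □

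*Algorithm 1:* input := integers $0=N_0<N_1<N_2<\cdots$; output := $x^*$.

0. Set $n:=0$, $W:=\emptyset$ and $\hat x_0:=x(\emptyset)$.
1. Set $n:=n+1$ and collect $\delta_n$. IF $\hat x_{n-1}\in\mathcal X_{\delta_n}$ THEN discard $\delta_n$, set $\hat x_n:=\hat x_{n-1}$ and GOTO step 3.
2. (Update) Add $\delta_n$ to $W$ and set $\hat x_n:=x(W)$. Scan $W$ in order of arrival, deleting each scenario whose deletion leaves $x(W)$ unchanged.
3. IF $n=N_j$ for some $j$, and no update occurred at times $N_{j-1}+1,\dots,N_j$, THEN RETURN $x^*:=\hat x_n$; ELSE GOTO step 1. □

Every scenario that survives step 2 is a support constraint of the surviving set. Hence $|W|\le d$ between iterations [2].

We also consider the run with step 3 disabled. For that run, let

$$\tau_\epsilon=\min\{n: V(\hat x_n)\le\epsilon\},$$

and let $U_N$ be the number of updates at times $1,\dots,N$.

## III. Sample size and risk

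*Assumption 2 (bounded complexity):* For some $k\ge1$ and every $N$, $s_N^*\le k$ with probability 1. □

This always holds with $k=d$, and the algorithm need not know $k$. The assumption applies to each finite subsample of the stream, so it gives $|W|\le k$ between iterations with probability 1. The constants $C_k,C_k',C_k''$ below depend on $k$ only.

*Theorem 1:* Let Assumptions 1 and 2 hold and let $\epsilon,\beta\in(0,1)$. Then $\mathbb E\,\tau_\epsilon\le C_k/\epsilon$. Moreover, if

$$N_j-N_{j-1}=\Big\lceil\frac1\epsilon\ln\frac{j(j+1)}{\beta}\Big\rceil, \tag{3}$$

then Algorithm 1 satisfies $\Pr\{V(x^*)>\epsilon\}\le\beta$ and collects on average at most $C_k'\,\epsilon^{-1}\ln(2/\beta)$ scenarios. □

*Theorem 2:* Under Assumptions 1 and 2, for every $N\ge2$,

$$\mathbb E\,V(\hat x_N)\le C_k''\,\frac{(\ln N)^{k-1}}{N},\qquad \mathbb E\,U_N\le C_k''\,(\ln N)^k.\qquad□$$

*Proofs:* see Section IV.

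The next result shows that the exponents in Theorem 2 are exact and that $C_k$ is at least exponential. Its problems have polyhedral constraints, a linear cost and the lexicographic tie-break. They satisfy Assumptions 1 and 2 with $k=d$.

*Theorem 3:* (a) Fix $d\ge1$. For every $N$ there is a problem in $d$ variables such that, as $N\to\infty$,

$$\mathbb E\,V(\hat x_N)\ge(1-o(1))\frac{(\ln N)^{d-1}}{(d-1)!\,N},\qquad \mathbb E\,U_N\ge(1-o(1))\frac{(\ln N)^d}{d!}.$$

(b) Fix $d\ge6$. For every sufficiently small $\epsilon$ there is a problem in $d$ variables with $\Pr\{\tau_\epsilon>2^{d/2-2}/\epsilon\}\ge1/2$. □

*Proof:* see Section V.

Part (b) concerns the first time a good solution appears, so no termination test can avoid it. For comparison, by (2), program (1) with $2d/\epsilon$ scenarios has risk at most $\epsilon$ with probability at least $1/2$.

Finally, recall that Random-Edge moves from a vertex of a polytope along an edge chosen uniformly among those that strictly improve a given linear objective.

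*Corollary 1:* Fix $k\ge1$. On every simple polytope with $n$ facets and dimension $n-k$, and from every starting vertex, Random-Edge reaches an optimal vertex in $O((\ln n)^k)$ expected steps. The implied constant depends on $k$ only. □

By [11], this order cannot be improved.

## IV. Proofs of the upper bounds

### A. Processes with $k$ stored scenarios

Write $x\preceq z$ if $(c(x),t_1(x),\dots)$ is lexicographically no larger than $(c(z),t_1(z),\dots)$, and $x\prec z$ if it is strictly smaller. By the definition of $x(S)$,

$$z\in\mathcal X\text{ satisfies all scenarios in }S\ \Longrightarrow\ x(S)\preceq z. \tag{4}$$

In particular, $S\subseteq S'$ implies $x(S)\preceq x(S')$. To argue by induction, we enlarge the class of algorithms.

*Definition 3 ($k$-process):* A $k$-process holds a set $W$ of at most $k$ scenarios, with arbitrary initial value. Its solution is $x(W)$. An incoming scenario is a *failure* if the solution violates it; all other scenarios are ignored. At a failure $\delta$, the process either halts or updates $W$ to a set $W'$ with

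$$W'\subseteq W\cup\{\delta\},\qquad |W'|\le k,\qquad x(W')\succ x(W).$$

The choice is a function of the failures seen so far. The process is *renewed* once it has made at least one update and every scenario of the initial set has been dropped at some time. □

By uniqueness, each update of Algorithm 1 strictly increases the solution. With step 3 disabled, Algorithm 1 therefore coincides almost surely with a $k$-process that does not halt.

We use three observations.

**(O1) Restarting.** Given the past up to a stopping time, the continuation of a $k$-process is a $k$-process.

**(O2) Freezing.** Let $a$ belong to the initial set. Replace $\mathcal X$ by $\mathcal X\cap\mathcal X_a$ and halt when $a$ is dropped. Then $W\setminus\{a\}$ is a $(k-1)$-process, with the same solutions and failures until it halts.

**(O3) Milestones.** Let $z\in\mathcal X$ be $\preceq$ the initial solution, and let $Z=\{\delta:z\notin\mathcal X_\delta\}$. The process cannot be renewed until a failure in $Z$ occurs.

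To see (O3), note that after a renewal $W$ consists of incoming failures. If none is in $Z$, then $x(W)\preceq z$ by (4). This contradicts the strict increase at updates.

### B. The time needed to reach a given risk

In this subsection time is continuous. Scenarios arrive as a Poisson process whose intensity is a finite measure $\mu$ on $\Delta$. Put $V_\mu(x)=\mu\{\delta:x\notin\mathcal X_\delta\}$.

*Proposition 1:* For every $k\ge0$ there is an integer $C_k\ge1$ with the following property. For every problem satisfying Assumption 1, every $\mu$, every $k$-process and every $\theta>0$, the mean time until the process halts or its solution has $V_\mu\le\theta$ is at most $C_k/\theta$. □

*Proof:* A $0$-process halts at its first failure, so $C_0=1$ works. Let $k\ge1$, assume the statement for $k-1$, and put $G=kC_{k-1}$.

*Step 1: renewal is fast.* We claim that, for every $k$-process, intensity $\nu$ and threshold $\theta$,

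$$\mathbb E\big[\text{time until halting, or }V_\nu\le\theta,\text{ or renewal}\big]\le G/\theta. \tag{5}$$

For each $a$ in the initial set, consider the time until halting, or $V_\nu\le\theta$, or the dropping of $a$. By (O2), its mean is at most $C_{k-1}/\theta$. The time in (5) is at most the sum of these times. If the initial set is empty, the first failure halts or renews the process, and (5) holds again.

*Step 2: reduction to halving the risk.* We shall find $T$, depending on $k$ only, for which the following holds.

**(H)** If some $z\in\mathcal X$ with $V_\mu(z)\le\eta$ is $\preceq$ the initial solution, then with probability at least $e^{-T}/2$ the process halts or reaches $V_\mu\le\eta/2$ within time $T/\eta$.

Solutions only increase, so (H) can be applied repeatedly with the same $z$. After a solution with $V_\mu\le\eta$ has been visited, the mean time to halt or reach $V_\mu\le\eta/2$ is thus at most $2Te^T/\eta$. Sum this over $\eta=2^j\theta$, from a $j$ with $2^j\theta\ge\mu(\Delta)$ down to $j=1$. This proves the proposition with $C_k=\lceil2Te^T\rceil$.

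It remains to prove (H). Rescaling $\mu$ and time, we take $\eta=1$. Let $Z=\{\delta:z\notin\mathcal X_\delta\}$, so that $\mu(Z)\le1$. We call it a *success* when the process halts or reaches $V_\mu\le1/2$.

*Step 3: a run in which arrivals from $Z$ are slowed down.* Choose an integer $M$ with

$$\big(2^{16G}(k+1)^2\big)^M/M!\le1/8, \tag{6}$$

and set, for $i=1,\dots,M$,

$$\rho=\frac1{384GM^2},\qquad\lambda_i=\rho^{M-i},\qquad T_i=\frac{24GM}{\lambda_i},\qquad T=\sum_{i=1}^M T_i.$$

The slowed run consists of phases $i=1,\dots,M$ and is stopped at the first success. Phase $i$ has two parts.

- In the first part the intensity is $\nu_i=\mu|_{Z^c}+\lambda_i\mu|_Z$. This part ends when the process, restarted at the beginning of the phase, is renewed.
- In the second part the intensity is $\mu|_{Z^c}$. This part ends when the scenarios of $Z^c$ violated by the solution have $\mu$-measure at most $\lambda_i$.

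If phase $i$ is completed, denote its final solution by $y_i$.

Since $\nu_i\ge\lambda_i\mu$, reaching $V_{\nu_i}\le\lambda_i/2$ is a success. By (5), the first part has mean duration at most $2G/\lambda_i$. It therefore contains on average at most $2G$ arrivals from $Z$.

By (O3), the process restarted at the beginning of the second part cannot be renewed during that part. By (5), the second part has mean duration at most $G/\lambda_i$.

We generate the run from independent sources. Each phase $i$ has its own Poisson stream of intensity $\mu|_{Z^c}$, started when the phase starts. Let $R_i$ be the set of scenarios in the first $T_i$ time units of this stream, whether or not they are used. Arrivals from $Z$ occur at the prescribed rate, and their values are read in order from an i.i.d. list $\zeta_1,\zeta_2,\dots$ with law $\mu|_Z/\mu(Z)$. If $\mu(Z)=0$, any i.i.d. list will do. Thus the list is independent of $R_1,\dots,R_M$.

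Each of the following events has probability at most $1/8$.

- $E_1$: some phase $i$ lasts longer than $T_i$. Markov's inequality gives $1/(8M)$ per phase.
- $E_2$: more than $16GM$ elements of the list are read. This also follows from Markov's inequality.
- $E_3$: for some $i<j$, phase $i$ is completed and $y_i$ violates a scenario in $R_j$. Since $R_j$ is independent of the first $i$ phases, the probability is at most $\sum_{i<j}\lambda_iT_j\le48GM^2\rho=1/8$.

*Step 4: completing all phases is unlikely.* Suppose that all $M$ phases are completed and none of $E_1,E_2,E_3$ occurs.

Because of the renewal, the set $W$ at the end of phase $j$ consists of scenarios that arrived during that phase. Those outside $Z$ belong to $R_j$. Those in $Z$ form a set $B_j=\{\zeta_l:l\in I_j\}$. Here $I_j\subseteq\{1,\dots,16GM\}$ and $|I_j|\le k$, and for $i<j$ all indices in $I_i$ precede all indices in $I_j$.

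Let $i<j$. The point $y_i$ satisfies all scenarios in $R_j\cup B_i$. Also $y_i\prec y_j$, since each phase contains an update. By (4),

$$x(R_j\cup B_i)\preceq y_i\prec y_j\preceq x(R_j\cup B_j).$$

Consequently,

$$x(R_j\cup B_i)\prec x(R_j\cup B_j)\qquad\text{for all }i<j. \tag{7}$$

Let $E_4$ be the event that (7) holds for some index sets $I_1,\dots,I_M$ of the above form. Such sets are determined by their union and their sizes, so there are at most $2^{16GM}(k+1)^M$ choices.

Fix one choice and condition on $R_1,\dots,R_M$. For $m=0,\dots,k$, consider the group of the $M_m$ indices $j$ with $|I_j|=m$. Within a group the tuples $(\zeta_l)_{l\in I_j}$ are i.i.d., and different groups are independent.

At most one of the $M_m!$ permutations of the tuples in a group satisfies (7) within that group. Indeed, the last position $j$ must receive the unique maximizer of $B\mapsto x(R_j\cup B)$. The preceding position must receive the unique maximizer of its own criterion among the remaining tuples, and so on.

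By exchangeability, (7) has probability at most $\prod_m1/M_m!\le(k+1)^M/M!$. The union bound and (6) give $\Pr(E_4)\le1/8$.

Outside $E_1\cup\dots\cup E_4$, the slowed run cannot complete all phases, and no phase exceeds its time $T_i$. Hence it succeeds within time $T$ with probability at least $1/2$.

*Step 5: back to the true intensity.* Let $\lambda(t)\in[0,1]$ be the factor multiplying $\mu|_Z$ at time $t$ in the slowed run. After the run is over, let arrivals continue with intensity $\mu$ and put $\lambda(t)=1$.

Take an independent Poisson stream of intensity $\mu|_Z$. Keep a point of it at time $t$ with probability $1-\lambda(t)$, and merge the kept points with the arrivals of the slowed run. The merged stream has constant conditional intensity $\mu$, so it is Poisson with intensity $\mu$.

With probability at least $e^{-T}$, independently of the slowed run, the extra stream has no point in $[0,T]$. In that case the process fed by the merged stream coincides with the slowed run up to time $T$. This proves (H). ■

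### C. Proof of Theorem 1

We return to discrete time. For a general $k$-process, let $\tau_\theta$ be the first time at which it has halted or has risk at most $\theta$. With $\mu=\mathbb P$, the mean number of arrivals up to a stopping time equals the mean of that time. Proposition 1 thus gives, from every state,

$$\mathbb E\,\tau_\theta\le C_k/\theta,\qquad\Pr\{\tau_\theta>2C_k/\theta\}\le1/2. \tag{8}$$

This proves the first claim.

Call the times $N_{j-1}+1,\dots,N_j$ block $j$, and let $L_j$ be its length (3). A solution with risk above $\epsilon$ at the start of block $j$ survives the block with probability at most $(1-\epsilon)^{L_j}\le\beta/(j(j+1))$. Summing over $j$ gives $\Pr\{V(x^*)>\epsilon\}\le\beta$.

Next let $g=24C_k+6$, $j\ge g$ and $\ell=L_j$. Since $L_{2j}\le3L_j$, blocks $j+1,\dots,j+g$ have lengths between $\ell$ and $3\ell$. Condition on the past up to time $N_j$. By (8), with probability at least $1/2$ a solution of risk at most $1/(12\ell)$ is reached within $24C_k\ell$ steps. It then survives $6\ell$ further steps with probability at least $1/2$, and these steps contain one of the $g$ blocks in full.

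The index $J$ of the terminating block therefore satisfies $\Pr\{J>(i+1)g\}\le(3/4)^i$ for all $i\ge0$. The number of scenarios collected is at most

$$JL_J\le J\Big(1+\frac1\epsilon\ln\frac{J(J+1)}\beta\Big).$$

Its mean is at most $C_k'\epsilon^{-1}\ln(2/\beta)$ for a suitable $C_k'$. ■

### D. Proof of Theorem 2

Consider a $k$-process. Let $m_n$ be the smallest risk among its solutions up to time $n$, with $m_n=0$ if it has halted. Iterating (8) over intervals of length $\lceil2C_k/\theta\rceil\le3C_k/\theta$ gives

$$\Pr\{m_n>\theta\}\le2^{\,1-n\theta/(3C_k)},\qquad0<\theta\le1.$$

Hence there is $D_k$, depending on $k$ only, with

$$\mathbb E\,(1+nm_n)^2\le D_k\qquad\text{for all }n. \tag{9}$$

*The number of updates.* Define $u_0(N)=1$ and

$$u_k(N)=1+kD_k\lceil\log_2N\rceil\,u_{k-1}(N).$$

We show by induction that every $k$-process has on average at most $u_k(N)$ failures in $N$ steps, including the one at which it may halt. This is clear for $k=0$.

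For $k\ge1$, let $F_n$ be the number of failures at times $n+1,\dots,2n$. Condition on the first $n$ scenarios, and suppose the process has not halted. Let $z$ be a visited solution of risk $m_n$, and let $Z$ be the set of scenarios it violates.

Cut the times $n+1,\dots,2n$ into epochs, ending an epoch at each failure in $Z$. The mean number of epochs is at most $1+nm_n$. Restart the process at the beginning of an epoch. By (O3), it has not yet been renewed when any failure of that epoch arrives.

If the initial set of the epoch is nonempty, each such failure therefore arrives while some initial scenario $a$ has never been dropped. It is then a failure of the $(k-1)$-process obtained by freezing $a$. If the initial set is empty, the epoch has at most one failure.

In both cases, the epoch has conditional mean number of failures at most $k\,u_{k-1}(n)$. Thus

$$\mathbb E[F_n\mid\delta_1,\dots,\delta_n]\le(1+nm_n)\,k\,u_{k-1}(n). \tag{10}$$

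Take expectations, use (9), and sum over the powers of two $n<N$. Adding one for the first step completes the induction. In particular, $\mathbb E\,U_N\le u_k(N)=O((\ln N)^k)$.

*The risk at a given time.* Condition on the sequence of failures of Algorithm 1, but not on their times. This fixes the risks $v_0,v_1,\dots$ of the successive solutions. Their lifetimes are then independent geometric variables with these parameters, and the sequence ends if a risk is zero.

For $v_j>0$, let $S_j$ be the time at which solution $j$ is replaced, and put $w_j=\min_{i\le j}v_i$. One of the independent summands of $S_j$ is geometric with parameter $w_j$. Conditionally, therefore,

$$\Pr\{S_j=N+1+h\}\ge(1-w_j)^h\Pr\{S_j=N+1\},\qquad h\ge0.$$

Sum over $h=0,\dots,N-1$ and use $\sum_{h<N}(1-w)^h\ge N/(1+Nw)$. This gives

$$\Pr\{S_j=N+1\}\le\frac{1+Nw_j}{N}\Pr\{N<S_j\le2N\}.$$

On the event $S_j>N$ we have $w_j\le m_N$. Moreover, $\mathbb E\,V(\hat x_N)$ is the probability of an update at time $N+1$. Summing over $j$ and removing the conditioning, we obtain from (9) and (10)

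$$\mathbb E\,V(\hat x_N)\le\frac1N\,\mathbb E\big[(1+Nm_N)F_N\big]\le\frac{kD_k\,u_{k-1}(N)}{N}.\qquad■$$

### E. Proof of Corollary 1

In slack coordinates, the linear program is

$$\max\Big\{\textstyle\sum_j\gamma_jp_j:\ \sum_jp_ja_j=b,\ p\in\mathbb R^n_{\ge0}\Big\},\qquad a_j,b\in\mathbb R^k.$$

By simplicity, the support $B$ of a vertex has exactly $k$ elements, and the vectors $a_j$, $j\in B$, are linearly independent. Let $x_B$ solve $a_j^\top x=\gamma_j$ for $j\in B$.

Consider (1) with cost $b^\top x$, the lexicographic tie-break, constraints $\mathcal X_j=\{x:a_j^\top x\ge\gamma_j\}$, and $\mathbb P$ uniform on $\{1,\dots,n\}$. Take for $\mathcal X$ a compact box containing all the points $x_B$. Assumption 1 holds, because $x_B$ satisfies all constraints when $B$ is optimal.

For each vertex, $b$ is a strictly positive combination of the $a_j$, $j\in B$. Hence $x(B)=x_B$, and its cost equals the objective value at the vertex.

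The edge along which $p_j$ becomes positive is improving exactly when $a_j^\top x_B<\gamma_j$, that is, when $j$ is a failure. It leads to a vertex with support in $B\cup\{j\}$ and a strictly larger value. The steps of Random-Edge are therefore the updates of a $k$-process.

The walk is over once the risk is at most $1/(2n)$. By (8), from any state this happens within $4C_kn$ draws with probability at least $1/2$. The mean number of steps is thus at most $2u_k(4C_kn)=O((\ln n)^k)$. ■

## V. A worst-case example

This section proves Theorem 3. In the example, a change in one coordinate makes the information gathered about all later coordinates useless. A lower bound of order $(\ln n)^d$ on the number of pivots is already in [11]. The construction here also controls the risk at a given time and the time $\tau_\epsilon$.

*The problem.* Fix a horizon $n$, and let $K=(n+1)^3$ and $\kappa=1/(n+1)$. Consider words over the alphabet $\{0,\dots,K\}$. A scenario $\delta$ assigns to every word $v$ of length less than $d$ an independent label $\delta(v)$, uniform on $\{1,\dots,K\}$.

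To each word $v$ of length $i$ we attach a point $q_v\in\mathbb R^i$, starting from the empty vector. Given the points for length $i$, choose $\sigma_i>0$ with $K\sigma_i\le\|q_v-q_w\|^2$ for all distinct $v,w$ of that length. Then put

$$q_{vj}=\big(q_v,\ \|q_v\|^2+j\sigma_i\big),\qquad j=0,\dots,K.$$

Let $\mathcal X_\delta$ be the set of $x\in\mathbb R^d$ such that, for all $0\le i<d$ and all words $v$ of length $i$,

$$x_{i+1}\ge\|x_{1:i}\|^2-\|x_{1:i}-q_v\|^2+\sigma_i\,\delta(v), \tag{11}$$

where $x_{1:i}=(x_1,\dots,x_i)$. The right-hand side is affine in $x$. Define $\mathcal X$ by (11) with all labels equal to zero, and minimize $x_1,\dots,x_d$ lexicographically.

If $x_{1:i}=q_v$, the right-hand side of (11) for any other word is at most $\|q_v\|^2$, so only the inequality for $v$ matters. The inequalities on later coordinates can always be met. Hence $x(S)=q_w$, where the word $w$ is built letter by letter: the letter following a prefix $v$ is $\max_{\delta\in S}\delta(v)$, or $0$ if $S=\emptyset$.

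A scenario is a failure exactly when its label at some prefix of $w$ exceeds the next letter of $w$. Likewise, a deletion in step 2 of Algorithm 1 is decided by the labels at the prefixes of the current word.

*The ages of the prefixes.* The current word increases lexicographically, so an abandoned prefix never returns. Fix $1\le N\le n$. Let $v_i$ be the prefix of length $i$ at time $N$, and let $N-A_i$ be the time at which it first appeared. Then $N=A_0\ge A_1\ge\dots\ge A_d$, and $A_d$ is the time elapsed since the last update.

We claim that, for $i<d$ and $0\le a<A_i$,

$$\Pr\{A_{i+1}=a\mid A_0,\dots,A_i\}\ge\frac{1-\kappa}{A_i+d+1}. \tag{12}$$

Fix a word $v$ of length $i$, and condition on all labels at words that do not begin with $v$. These labels determine when $v$ appears and when it is abandoned. They also determine which scenarios, at most $d+1$, are in $W$ when $v$ appears, before the deletions of that step. In particular, they determine the event $v_i=v$ and, on that event, $A_0,\dots,A_i$.

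The labels at $v$ of those scenarios, and of the next $A_i$ scenarios, are still i.i.d. The letter following $v$ is their running maximum. They are distinct with probability at least $1-n^2/K\ge1-\kappa$, and in that case each is equally likely to be the largest. If the largest belongs to $\delta_{N-a}$, then $A_{i+1}=a$. This proves (12).

*Proof of Theorem 3(a).* By (12),

$$\mathbb E\,V(\hat x_{N-1})=\Pr\{A_d=0\}\ge\frac{(1-\kappa)^d}{N+d+1}\sum_{N>a_1>\dots>a_{d-1}\ge1}\ \prod_{i=1}^{d-1}\frac1{a_i+d+1}.$$

The sum is asymptotic to $(\ln N)^{d-1}/(d-1)!$, because $\sum_{a<N}(a+d+1)^{-1}\sim\ln N$ while the sum of the squares stays bounded. This gives the bound on the risk. The estimate holds for all $N\le n$ in the same problem, and summing it over $N$ gives the bound on the number of updates. ■

*Proof of Theorem 3(b).* By (12),

$$\mathbb E[A_{i+1}\mid A_i]\le A_i-(1-\kappa)\frac{A_i(A_i+1)}{2(A_i+d+1)}\le\frac{A_i+d+1}{2}.$$

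The last step uses $a(a+1)\ge(a-d)(a+d+1)$ and $\kappa A_i\le1$. Writing $A_d(N)$ to show the dependence on time, we get

$$\mathbb E\,A_d(N)\le2^{-d}N+d+1.$$

Let $r=2^{d/2-2}$ and $n=\lfloor r/\epsilon\rfloor+\lfloor1/\epsilon\rfloor$. As $\epsilon\to0$,

$$\mathbb E\sum_{N=1}^nA_d(N)\le(1+o(1))\frac{2^{-d}(r+1)^2}{2\epsilon^2}. \tag{13}$$

On the other hand, the solution at time $\tau_\epsilon$ survives $h$ further steps with conditional probability at least $1-\epsilon h$, and then $A_d(\tau_\epsilon+h)\ge h$. The left-hand side of (13) is therefore at least

$$\Pr\{\tau_\epsilon\le r/\epsilon\}\sum_{1\le h\le1/\epsilon}h(1-\epsilon h)=\Pr\{\tau_\epsilon\le r/\epsilon\}\,\frac{1+o(1)}{6\epsilon^2}.$$

Hence $\Pr\{\tau_\epsilon\le r/\epsilon\}\le(3+o(1))\big(\tfrac14+2^{-d/2}\big)^2$. For $d\ge6$ and small $\epsilon$, this is below $1/2$. ■

## VI. Conclusions

We have measured what incremental scenario optimization gains from the scenarios that do not support its current solution. At fixed complexity $k$, discarding them preserves the order $1/\epsilon$ of the sample size. It raises the worst-case mean risk by a factor of exact order $(\ln N)^{k-1}$. As $k$ grows, the worst-case sample size for small $\epsilon$ changes from linear to at least exponential in $k$. This gives a quantitative reason for the reuse of scenarios in [7].

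The dependence on $k$ is not determined here. The best constant $C_k$ in Theorem 1 is at least $2^{k/2-3}$ for $k\ge6$, while our proof gives only a tower of exponentials of height $O(k)$. The upper bounds therefore identify rates and are not meant for numerical sizing. The test (3) and its confidence guarantee do not involve these constants.
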